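\documentclass[12pt,abstracton]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\MPo}{\B{M}_{\mathrm{Po}}}
\newcommand{\Rm}{\mathscr{R}_m}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Sequential Designs for the Poisson-Gamma Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Poisson-Gamma model the first counts of a statistical unit carry information on its block effect, and the remaining observations can be adapted to them. We determine what this gains for the estimation of the regression parameters. If the block size is fixed, the gain in Fisher information is exactly zero, and this property characterizes the Gamma distribution. If the block size may depend on the counts, then optimal designs have a threshold form and, unless new units are expensive, they are strictly better than all non-adaptive designs. With at most $m$ observations per unit, the information on the slopes obtainable at a given cost grows like $\ln m$. For arbitrary regression functions we derive the optimal values of the $D$- and the $D_s$-criterion up to a relative error of order $o(1/\ln m)$, and we construct designs which attain them.
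\end{abstract}

\section{Introduction}

Repeated counts on the same individual are usually collected one after another. If the individuals differ by a Gamma distributed block effect, then the early counts indicate whether an individual produces many events or few. Since the information in a Poisson count is proportional to its mean, they also indicate how informative further observations on this individual will be. This raises the question whether the design for a statistical unit should react to its counts, and how much can be gained in this way. The question is different from that of learning the unknown parameters, because it already arises for locally optimal designs.

For multiple Poisson regression without block effects Russell et al.\ (2009) found the $D$-optimal designs. Schmidt and Schwabe (2018) computed the information matrix for Gamma block effects and obtained $D$- and $D_s$-optimal designs, and Schmidt (2023) treated standardized maximin criteria. For normal block effects Niaparast (2009) and Waite and Woods (2015) worked with approximations to the information matrix. In all these papers the settings and the block sizes are chosen in advance. Lane (2020) adapted designs to the observed information of independent responses, and Senarathne et al.\ (2020) computed stepwise Bayesian designs for individual patients numerically. The idea of selecting individuals with high counts is well known in clinical trials, where McMahon et al.\ (1994) and Cook and Wei (2003) studied entry criteria based on a baseline count in mixed Poisson models. To our knowledge, the optimum over all sequential designs has not been investigated.

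In Section \ref{Model} we derive the Fisher information matrix of a sequential design. Section \ref{Criteria} introduces costs and optimality criteria and contains an equivalence theorem. In Section \ref{Fixed} we show that for fixed block sizes the designs of Schmidt and Schwabe (2018) cannot be improved by any adaptation, and that adaptation can help for every other non-degenerate distribution of the block effect. Section \ref{Adaptive} deals with block sizes which depend on the counts. Here the gain is unbounded, and we determine it asymptotically. Most of the proofs are collected in the appendix.

\section{The Poisson-Gamma model with sequential observations}\label{Model}

Let $\mathscr{X}$ be a compact design region and let $\B{f}=(1,\tilde{\B{f}}^T)^T:\mathscr{X}\to\mathbb{R}^p$, $p\geq2$, be a continuous regression function whose values span $\mathbb{R}^p$. The parameter vector $\B{\beta}$ consists of the intercept and $s=p-1$ further parameters, which we call slopes. We write $\lambda(\B{x})=\exp(\B{f}(\B{x})^T\B{\beta})$. Each unit has a block effect $\Theta$, which is Gamma distributed with known shape $a>0$, known rate $b>0$ and mean $\mu=a/b$. Given $\Theta$ and the past, an observation at $\B{x}$ is Poisson distributed with mean $\Theta\lambda(\B{x})$.

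A \emph{sequential design} $\rho$ chooses a first setting $\B{x}_1$, and after each count $Y_j$ it either stops or chooses a further setting $\B{x}_{j+1}$. The decisions are measurable functions of the previous counts and of independent random numbers $U$. The number $\tau$ of observations is the block size, and $\nu=(\B{x}_1,\ldots,\B{x}_\tau)$ is the resulting block. We denote by $\Rm$ the set of sequential designs with $1\leq\tau\leq m$. A design is \emph{non-adaptive} if $\nu$ is a function of $U$. Thus non-adaptive designs are population designs with exact blocks. A design may be tuned to a guess of $\B{\beta}$, but it does not vary with the true parameter. All information matrices are evaluated at a given $\B{\beta}$, which we omit from the notation.

For a block $\nu$ we put $\lambda_j=\lambda(\B{x}_j)$, $\B{f}_j=\B{f}(\B{x}_j)$ and
\begin{align*}
T(\nu)&=\sum_j\lambda_j, &\B{u}(\nu)&=\sum_j\lambda_j\B{f}_j,\\
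\B{P}(\nu)&=\sum_j\lambda_j\B{f}_j\B{f}_j^T, &\B{K}(\nu)&=\B{P}(\nu)-\frac{\B{u}(\nu)\B{u}(\nu)^T}{b+T(\nu)}.
\end{align*}
A block which is fixed in advance has Fisher information matrix $\mu\B{K}(\nu)$ (Schmidt and Schwabe, 2018, Theorem 2.2).

Let $\nu_j=(\B{x}_1,\ldots,\B{x}_j)$ and $S_j=Y_1+\ldots+Y_j$. After $j$ observations the conditional distribution of $\Theta$ is Gamma with shape $a+S_j$ and rate $b+T(\nu_j)$. Its mean is denoted by $\hat\theta_j$. Let $\mathscr{F}$ be generated by $U$ and all counts of the unit. The next theorem is an application of the missing information principle (cf.\ Louis, 1982).

\begin{Theorem}\label{ThInfo}
For every distribution of $\Theta>0$ with finite mean the Fisher information matrix of $\rho\in\Rm$ is given by
\begin{align}
\B{I}(\rho)=E\bigl[\Theta\B{P}(\nu)\bigr]-E\bigl[\Var(\Theta\mid\mathscr{F})\,\B{u}(\nu)\B{u}(\nu)^T\bigr].\label{InfoGeneral}
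\end{align}
For the Gamma distribution this simplifies to
\begin{align}
\B{I}(\rho)=E\bigl[\Theta\B{K}(\nu)\bigr].\label{InfoGamma}
\end{align}
\end{Theorem}

The likelihood has the same form as for a fixed block. So the maximum likelihood estimator is computed as usual, provided that units which were stopped early are kept in the analysis.

The matrix $\B{K}(\nu)$ is the scatter matrix of the points $\B{0},\B{f}_1,\B{f}_2,\ldots$ with weights $b,\lambda_1,\lambda_2,\ldots$ about their weighted mean $\bar{\B{f}}=\B{u}(\nu)/(b+T(\nu))$. With the first unit vector $\B{e}_1$ this yields
\begin{align}
\B{h}^T\B{K}(\nu)\B{h}&=\min_{v\in\mathbb{R}}\bigl\{bv^2+(\B{h}-v\B{e}_1)^T\B{P}(\nu)(\B{h}-v\B{e}_1)\bigr\},\label{Variational}\\
\B{K}(\nu,\B{x})-\B{K}(\nu)&=\frac{\lambda(\B{x})(b+T(\nu))}{b+T(\nu)+\lambda(\B{x})}\,(\B{f}(\B{x})-\bar{\B{f}})(\B{f}(\B{x})-\bar{\B{f}})^T,\label{Increment}
\end{align}
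where $(\nu,\B{x})$ is the block $\nu$ extended by $\B{x}$. The upper left entry of $\B{K}(\nu)$ is $k(T(\nu))$ with $k(T)=bT/(b+T)$.

\section{Costs, information and optimality criteria}\label{Criteria}

A sequential design is applied independently to many units. Let each observation cost $1$ and let the recruitment of a unit cost $c\geq0$. Designs are compared by their information per cost
\begin{align}
\B{M}(\rho)=\frac{\B{I}(\rho)}{c+E\tau}.
\end{align}
The set of these matrices is convex, since one may choose between two designs at random.

\begin{Remark}\label{RemUnits}
Nothing is lost by treating the units separately. Consider an experiment with a bounded number of observations, at most $m$ per unit, in which every decision may use the data of all units. The likelihood factorizes over the units, and the block effects are independent given the data. Hence the proof of Theorem \ref{ThInfo} gives the total information $\sum_iE[\Theta_i\B{K}(\nu_i)]$. At the given $\B{\beta}$ the block effects and the Poisson noise of the other units can be regarded as part of the random numbers for unit $i$. These determine whether unit $i$ is recruited, and conditionally on this event $(\Theta_i,\nu_i)$ is generated by some $\rho_i\in\Rm$. If $\rho$ selects $\rho_i$ with probability proportional to that of the recruitment of unit $i$, then $\B{M}(\rho)$ is the total information divided by the expected total cost.
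\end{Remark}

For a positive semidefinite matrix $\B{M}$ with upper left entry $M_{11}>0$ the information matrix for the slopes is the Schur complement $\B{C}(\B{M})=\B{M}_{22}-\B{M}_{21}\B{M}_{12}/M_{11}$. Its quadratic form is obtained by minimizing $\B{h}^T\B{M}\B{h}$ over the first component of $\B{h}$. So $\B{C}$ is isotonic in the Loewner order, and \eqref{Variational} gives
\begin{align}
\B{C}(\B{K}(\nu))=\B{C}(\B{P}(\nu))\label{Schur}
\end{align}
(cf.\ Schmidt and Schwabe, 2018, Theorem 4.6).

A design is $D$-optimal if it maximizes $\det\B{M}(\rho)$, and $D_s$-optimal if it maximizes $\det\B{C}(\B{M}(\rho))$. It is $L$-optimal for a positive definite matrix $\B{B}$ if it minimizes $\tr(\B{B}\B{M}(\rho)^{-1})$. Because of $\det\B{M}=M_{11}\det\B{C}(\B{M})$, optimal information matrices are regular in all three cases. The gradients of the concave versions of these criteria at $\B{M}$, standardized by $\tr(\B{A}\B{M})=1$, are
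\begin{align}
\B{A}=\frac{\B{M}^{-1}}{p},\qquad\B{A}=\frac1s\Bigl(\B{M}^{-1}-\frac{\B{e}_1\B{e}_1^T}{M_{11}}\Bigr),\qquad\B{A}=\frac{\B{M}^{-1}\B{B}\B{M}^{-1}}{\tr(\B{B}\B{M}^{-1})},\label{Gradients}
\end{align}
respectively. Let $\psi(\nu)=\tr(\B{A}\B{K}(\nu))$, with $\psi(\emptyset)=0$. Starting from $W_m=0$, we define for blocks $\nu$ of size $j=m-1,\ldots,0$ and $S\in\mathbb{N}_0$
\begin{align}
W_j(\nu,S)=\max_{\B{x}\in\mathscr{X}}\Bigl\{\frac{a+S}{b+T(\nu)}\bigl(\psi(\nu,\B{x})-\psi(\nu)\bigr)-1+EW_{j+1}^+\bigl((\nu,\B{x}),S+Y\bigr)\Bigr\}.\label{Recursion}
\end{align}
Here $W^{\pm}=\max(\pm W,0)$, and $Y$ has the negative binomial distribution of a count at $\B{x}$ when $\Theta$ has shape $a+S$ and rate $b+T(\nu)$.

\begin{Theorem}[Equivalence Theorem]\label{ThEquivalence}
For each of the three criteria there is an optimal design in $\Rm$. Let $\B{M}(\rho^\ast)$ be regular and let $\B{A}$ be the gradient at $\B{M}(\rho^\ast)$. Then $\rho^\ast$ is optimal if and only if
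\begin{align}
E[\Theta\psi(\nu)-\tau]\leq c\quad\text{for all }\rho\in\Rm,\label{Condition}
\end{align}
and this is equivalent to $W_0(\emptyset,0)=c$. In this case there are finite thresholds $S^\ast(\nu_j)$ such that, after $1\leq j<m$ observations, $\rho^\ast$ almost surely stops if $S_j<S^\ast(\nu_j)$ and continues if $S_j>S^\ast(\nu_j)$.
\end{Theorem}

We will compare sequential designs with approximate designs $\xi$, that is, with probability measures on $\mathscr{X}$ with finite support. In the Poisson model their information matrix is $\MPo(\xi)=\int\lambda\B{f}\B{f}^T\,\mathrm{d}\xi$. By Carath\'eodory's theorem arbitrary probability measures yield no further matrices. In the Poisson-Gamma model with block size $m$, Schmidt and Schwabe (2018) optimize the matrix
\begin{align*}
\B{M}_{\mathrm{PG}}(\xi)=\mu\Bigl(\MPo(\xi)-\frac{\MPo(\xi)\B{e}_1\B{e}_1^T\MPo(\xi)}{\B{e}_1^T\MPo(\xi)\B{e}_1+b/m}\Bigr).
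\end{align*}

\section{Optimal designs for fixed block sizes}\label{Fixed}

First, only the settings are allowed to depend on the counts. The block effect enters \eqref{InfoGamma} as a scalar factor, and this has the following consequence.

\begin{Theorem}\label{ThNoGain}
Let the block size of $\rho\in\Rm$ be a function of $U$. Then there is a non-adaptive design with the same distribution of the block size and the same Fisher information matrix. If $\tau=m$, then $\B{I}(\rho)\leq m\B{M}_{\mathrm{PG}}(\xi)$ holds for some approximate design $\xi$.
\end{Theorem}

\begin{proof}
Define a probability measure on blocks by $Q(\cdot)=E[\Theta;\nu\in\cdot\,]/\mu$. By \eqref{InfoGamma} we have $\B{I}(\rho)=\int\mu\B{K}\,\mathrm{d}Q$, which is the information of the non-adaptive design that draws its block from $Q$. As $\tau$ is independent of $\Theta$, its distribution is unchanged. If $\tau=m$, then $\int\B{P}\,\mathrm{d}Q=m\MPo(\xi)$ for some $\xi$. Now \eqref{Variational} gives
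\[
\B{h}^T\B{I}(\rho)\B{h}\leq\mu\min_{v\in\mathbb{R}}\bigl\{bv^2+m(\B{h}-v\B{e}_1)^T\MPo(\xi)(\B{h}-v\B{e}_1)\bigr\}=m\B{h}^T\B{M}_{\mathrm{PG}}(\xi)\B{h}
\]
for all $\B{h}\in\mathbb{R}^p$.
\end{proof}

Hence, for every isotonic criterion, no sequential design with block size $m$ is better than the optimal approximate design. This applies in particular to all optimal designs of Schmidt and Schwabe (2018). The next theorem shows that the Gamma distribution is essential.

\begin{Theorem}\label{ThConverse}
Let the block effect $\Theta>0$ have a known non-degenerate distribution with finite mean which is not a Gamma distribution. Consider the one-way layout with three treatments and block size two. Then there are a parameter vector, a positive definite matrix $\B{B}$ and a sequential design $\rho$ with $\tau=2$ such that
\[
\tr\bigl(\B{B}\B{I}(\rho)^{-1}\bigr)<\inf_{\rho_0}\tr\bigl(\B{B}\B{I}(\rho_0)^{-1}\bigr),
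\]
where $\rho_0$ ranges over the non-adaptive designs with $\tau=2$ and regular information matrix.
\end{Theorem}

For example, adapting the settings can help if the random intercept $\ln\Theta$ is normally distributed. The proof reduces the claim to the classical fact that the posterior mean of $\Theta$ is linear in the count only for the Gamma distribution (cf.\ Johnson, 1957).

\section{Optimal designs for adaptive block sizes}\label{Adaptive}

We return to the Gamma distribution and let the block size depend on the counts. In \eqref{InfoGamma} a block is weighted by $\Theta$, whereas its cost is not. This can be exploited even if only two observations per unit are possible.

\begin{Theorem}\label{ThStrict}
Let $m\geq2$ and $0\leq c\leq(m-2)\min_{\B{x}\in\mathscr{X}}\lambda(\B{x})/b$. Then for the $D$-, the $D_s$- and every $L$-criterion the best non-adaptive design in $\Rm$ is strictly worse than the optimal design in $\Rm$.
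\end{Theorem}

The competing non-adaptive designs may mix blocks of all sizes up to $m$. The condition on $c$ holds for all $m\geq2$ if $c=0$, and for any $c$ if $m$ is large.

We now determine the size of the gain. All limits refer to $m\to\infty$, with the model and $c$ fixed. Let $\B{d}\in\mathscr{X}$ maximize $\lambda$ and put $\lambda_d=\lambda(\B{d})$. By a \emph{stopping time} we mean a possibly randomized stopping time $\sigma\geq1$ with finite mean for an infinite sequence of counts of one unit at $\B{d}$.

Given a stopping time $\sigma$, a level $t>0$ with $n=\lceil t^5\rceil<m$ and an approximate design $\xi$ with weights $w_i>0$, the \emph{screening design} $\rho(\sigma,t,\xi)\in\Rm$ is defined as follows.
\begin{enumerate}
\item Observe $Y_1$ at $\B{d}$. If $Y_1<\lambda_dt/2$, stay at $\B{d}$ and stop at time $\min(\sigma,n)$.
\item If $Y_1\geq\lambda_dt/2$, stay at $\B{d}$ up to time $n$. Stop if $S_n<n\lambda_dt$.
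\item Otherwise retain the unit and take $\lfloor(m-n)w_i\rfloor$ further observations at the $i$-th support point of $\xi$, for all $i$.
\end{enumerate}
Essentially, the units with $\Theta>t$ are retained. For the slopes the appropriate level is the unique solution $g_m>0$ of
\begin{align}
(1+c)\,g=\mu+(m-1)E(\Theta-g)^+.\label{Reservation}
\end{align}
An equation of this type defines the reservation value in optimal search (cf.\ Weitzman, 1979).

\begin{Theorem}\label{ThSlopes}
\begin{enumerate}
\item[(i)] For every $m$ and every $\rho\in\Rm$ there is an approximate design $\xi$ with $\B{M}(\rho)\leq g_m\MPo(\xi)$. If $\rho$ is non-adaptive, then $g_m$ can be replaced by $\mu m/(c+m)$.
\item[(ii)] For every approximate design $\xi$ the screening design $\rho=\rho(1,g_m,\xi)$ satisfies $\B{C}(\B{M}(\rho))\geq(g_m-o(1))\,\B{C}(\MPo(\xi))$.
\item[(iii)] Let $\xi_s$ be $D_s$-optimal in the Poisson model and $\phi^\ast=\det\B{C}(\MPo(\xi_s))^{1/s}$. Then
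\[
\max_{\rho\in\Rm}\det\B{C}(\B{M}(\rho))^{1/s}=\frac{\phi^\ast}{b}\Bigl(\ln m+(a-2)\ln\ln m-\ln\bigl((1+c)\Gamma(a)\bigr)+o(1)\Bigr).
\]
\end{enumerate}
\end{Theorem}

Parts (i) and (ii) hold in the Loewner order, so they also cover $c$-optimality and the other usual criteria for the slopes.

For $D$-optimality the intercept has to be estimated as well. This requires many units, since by \eqref{InfoGamma} a unit contributes less than $a$ to the upper left entry of the information matrix. With $k_j=k(j\lambda_d)$, the best rate at which observations at $\B{d}$ contribute to this entry is
\begin{align}
\omega=\sup_\sigma\frac{E[\Theta k_\sigma]}{c+E\sigma},\label{Omega}
\end{align}
where $\sigma$ ranges over all stopping times. This is an undiscounted index of the kind introduced by Gittins (1979). By Lemma \ref{LemStopping} in the Appendix the supremum is attained, and among the maximizers there is one, $\sigma^\ast$, with minimal mean. We put $\ell=c+E\sigma^\ast$. The constants $\omega$ and $\ell$ depend only on $a$, $b$, $c$ and $\lambda_d$.

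\begin{Theorem}\label{ThD}
Let $\B{d}$ be the only maximizer of $\lambda$ on $\mathscr{X}$. Then
\begin{align}
\max_{\rho\in\Rm}\det\B{M}(\rho)=\frac{\omega}{p}\Bigl(\frac{s\phi^\ast}{pb}\Bigr)^s\Bigl(\ln m+(a-1)\ln\ln m+1-\ln\bigl(s\ell\,\Gamma(a)\bigr)+o(1)\Bigr)^s.\label{DValue}
\end{align}
Let $t_m$ be defined by $\Pr(\Theta>t_m)=s\ell/m$. Then the screening design $\rho(\sigma^\ast,t_m,\xi_s)$ has $D$-efficiency $1-o(1/\ln m)$ in $\Rm$.
\end{Theorem}

For fixed block sizes the $D$-criterion is a compromise between the $D$- and the $D_s$-criterion of the Poisson model, and all units receive the same approximate design (Schmidt and Schwabe, 2018). In Theorem \ref{ThD} the tasks are divided instead. A share $1/p$ of the budget is spent on many short blocks at $\B{d}$, which provide the information on the intercept and at the same time detect large block effects. The share $s/p$ is spent on a few long blocks, which follow the $D_s$-optimal design of the Poisson model. By Theorem \ref{ThSlopes} (i) the $D$-efficiency of the best non-adaptive design is $O((\ln m)^{-s/p})$, and its $D_s$-efficiency is $O(1/\ln m)$.

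\begin{Remark}
For multiple regression on $[u_1,v_1]\times\ldots\times[u_s,v_s]$ with non-zero slopes, $\B{d}$ is a vertex and is unique. Let
\[
w(z)=\frac{2}{p+\sqrt{(p-2)^2+4se^z}}
\]
and let $z^\ast>0$ solve $z(1-w(z))=2$. If $z^\ast\leq\min_i|\beta_i|(v_i-u_i)$, then $\xi_s$ has weight $w(z^\ast)$ at $\B{d}$ and equal weights at the $s$ points obtained by subtracting $z^\ast/\beta_i$ from the $i$-th coordinate of $\B{d}$ (Schmidt and Schwabe, 2018, Theorem 4.5). In this case the screening designs based on $\xi_s$ use only $p$ different settings.
\end{Remark}

\begin{Example}
The gain is already substantial for small blocks. As in the example of Schmidt and Schwabe (2018), let $\mathscr{X}=[0,10]$, $\B{f}(x)=(1,x)^T$, $\B{\beta}=(0,-1)^T$, $m=10$ and $b=1$. We take $a=1$. Then $\phi^\ast=0.310$, and \eqref{Reservation} reads $(1+c)g=1+9e^{-g}$.

Consider the following design $\rho$. Observe at $x=0$ and stop if $Y_1=0$. Otherwise observe again at $x=0$ and stop if $Y_1+Y_2\leq2$. Otherwise take eight observations at $x=2.5$. The block sizes $j=1,2,10$ have probabilities $1/2$, $2/9$, $5/18$, and the corresponding values of $E[\Theta;\tau=j]$ are $1/4$, $5/27$, $61/108$. Thus $E\tau=67/18$, and \eqref{InfoGamma} gives
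\[
\B{I}(\rho)=\begin{pmatrix}0.659&0.254\\0.254&1.902\end{pmatrix},\qquad\B{C}(\B{I}(\rho))=1.804.
\]
Table \ref{Table} compares $\rho$ with the two bounds of Theorem \ref{ThSlopes} (i). Although $\rho$ has not been optimized, for $c=0$ it yields at least $56\%$ more information on the slope than any non-adaptive design.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$c$&Bound for non-adaptive designs&Design $\rho$&Bound for all designs\\
\midrule
0&0.310&0.485&0.652\\
1&0.282&0.382&0.466\\
2&0.258&0.315&0.378\\
\bottomrule
\end{tabular}
\caption{Information on the slope per cost for $m=10$, $a=b=1$ and $\B{\beta}=(0,-1)^T$}
\label{Table}
\end{table}
\end{Example}

\section{Discussion}

For Gamma block effects the counts of a unit rescale its information matrix without changing its shape. Therefore nothing is gained by adapting the settings alone, whereas it pays to adapt the number of observations. For large blocks the second effect changes the order of magnitude of the information on the slopes.

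For a given $m$ we have characterized the optimal designs by a recursion, but we have not obtained them in closed form. The screening designs serve to show that the upper bounds are sharp, and their tuning constants are not intended for moderate block sizes. The order $\ln m$ reflects the exponential tail of the Gamma distribution, and the gain relies on the model assumption that units with large block effects have the same slopes as all others.

All results concern local optimality with known $a$ and $b$. In particular, Theorem \ref{ThNoGain} does not exclude that adaptation is useful for correcting a poor guess of $\B{\beta}$. It would be of interest to combine both kinds of adaptation, and to quantify the gain in Theorem \ref{ThConverse} for normal random intercepts.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{ThInfo}]
Let $G$ be the distribution of $\Theta$. Given $U$, the settings and the block size are functions of the counts, and a possible sequence of counts has probability
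\[
\int\prod_{j=1}^{\tau}\frac{(\theta\lambda_j)^{y_j}}{y_j!}\,e^{-\theta\lambda_j}\,G(\mathrm{d}\theta).
\]
The exponential factor permits differentiation under the integral. So the score is $E(\B{Z}\mid\mathscr{F})$ with
\[
\B{Z}=\sum_{j=1}^{\tau}(Y_j-\Theta\lambda_j)\B{f}_j=\sum_{j=1}^{\tau}Y_j\B{f}_j-\Theta\B{u}(\nu).
\]
Given $\Theta$ and $U$, this is a sum of at most $m$ martingale differences, which shows $E[\B{Z}\B{Z}^T]=E[\Theta\B{P}(\nu)]$. The conditional covariance matrix of $\B{Z}$ given $\mathscr{F}$ is $\Var(\Theta\mid\mathscr{F})\B{u}(\nu)\B{u}(\nu)^T$. Subtracting its expectation gives \eqref{InfoGeneral}. For the Gamma distribution we have $\Var(\Theta\mid\mathscr{F})=E(\Theta\mid\mathscr{F})/(b+T(\nu))$, and \eqref{InfoGamma} follows because $\nu$ is $\mathscr{F}$-measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThEquivalence}]
A distribution of the record $(\tau,\B{x}_1,Y_1,\ldots,\B{x}_\tau,Y_\tau)$ comes from a design in $\Rm$ if and only if, on $\{\tau\geq j\}$, each $Y_j$ has the prescribed negative binomial distribution given the past and $\B{x}_j$. Indeed, the conditional distributions of the decisions then define a randomized design. The negative binomial probabilities are continuous in the settings, so this set of distributions is weakly closed. It is tight, since $ES_\tau\leq m\mu\max\lambda$. Moreover, $\hat\theta_\tau\B{K}(\nu)$ is a continuous function of the record with uniformly bounded second moments. Hence $\{\B{M}(\rho):\rho\in\Rm\}$ is compact. It contains regular matrices, and so optimal designs exist.

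As this set is convex, $\rho^\ast$ is optimal if and only if $\tr(\B{A}\B{M}(\rho))\leq1$ for all $\rho$. By \eqref{InfoGamma} this is \eqref{Condition}, and $\rho^\ast$ itself always gives equality in \eqref{Condition}.

By backward induction $W_j$ is continuous in $\nu$ and bounded by a multiple of $1+S$. Hence the maximum in \eqref{Recursion} is attained, and a maximizer can be chosen measurably. For $\rho\in\Rm$ and $1\leq j\leq m$ let
\[
V_j=\hat\theta_{j\wedge\tau}\,\psi(\nu_{j\wedge\tau})-j\wedge\tau+W_j^+(\nu_j,S_j)\ind\{\tau\geq j\}.
\]
Then $EV_1\leq W_0(\emptyset,0)$ and $EV_m=E[\Theta\psi(\nu)-\tau]$. The conditional mean of $V_{j+1}-V_j$ given the past is $0$ on $\{\tau<j\}$, it is $-W_j^+$ on $\{\tau=j\}$, and it is at most $W_j-W_j^+=-W_j^-$ on $\{\tau>j\}$. Therefore
\begin{align}
E[\Theta\psi(\nu)-\tau]\leq W_0(\emptyset,0)-\sum_{j=1}^{m-1}\bigl(E[W_j^+;\tau=j]+E[W_j^-;\tau>j]\bigr),\label{Bellman}
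\end{align}
with equality if maximizing settings are used. So the maximum of the left-hand side is $W_0(\emptyset,0)$, which proves the second characterization. By \eqref{Bellman} an optimal design continues if $W_j>0$ and stops if $W_j<0$.

It remains to show that $W_j(\nu,S)$ is strictly increasing and unbounded in $S$ for $j<m$. Each matrix in \eqref{Gradients} is positive semidefinite, and it is positive definite on the vectors with first component zero. So $\B{A}^{1/2}\B{f}$ is not constant on $\mathscr{X}$, and \eqref{Increment} yields
\begin{align}
\psi(\nu,\B{x})\geq\psi(\nu)\text{ for all }\B{x},\qquad\psi(\nu,\B{x})>\psi(\nu)\text{ for some }\B{x}.\label{Positive}
\end{align}
This shows unboundedness for all $j$ and strict monotonicity for $j=m-1$. If the claim holds for $j+1<m$, then $W_{j+1}^+$ is non-decreasing and unbounded. Since $Y$ has support $\mathbb{N}_0$ and is stochastically increasing in $S$, the last term in \eqref{Recursion} is then strictly increasing in $S$ for every $\B{x}$. This completes the induction.
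\end{proof}

\begin{proof}[Proof of Theorem \ref{ThConverse}]
In this proof $\mu=E\Theta$, and $\lambda_1,\lambda_2,\lambda_3$ denote the intensities of the three treatments. We use the parameters $\ln\lambda_1,\ln\lambda_2,\ln\lambda_3$. This is a regular linear reparametrization, which preserves \eqref{InfoGeneral} and the class of $L$-criteria.

First, we choose $\lambda_1$. Let $J(t)$ be the information on $\ln t$ in one count $Y$ with conditional mean $t\Theta$. By \eqref{InfoGeneral} we have $J(t)=\mu t-t^2E\Var(\Theta\mid Y)<\mu t$. The outcome $Y=1$ alone gives
\[
\frac{J(t)}{t}\geq E[\Theta e^{-t\Theta}]\Bigl(1-\frac{E[t\Theta^2e^{-t\Theta}]}{E[\Theta e^{-t\Theta}]}\Bigr)^2,
\]
which tends to $\mu$ for $t\to0$ by dominated convergence. If $J(2t)\geq2J(t)$ held for all $t$, we would obtain $J(1)\geq2^iJ(2^{-i})\to\mu$, a contradiction. So we can fix $\lambda_1$ with $J(2\lambda_1)<2J(\lambda_1)$.

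Let $G_y$ be the distribution of $\Theta$ given a count $Y_1=y$ under treatment 1. It has moments of all orders. We denote its mean by $r_y$ and its variance by $r_y\delta_y>0$. Since $G_y$ is proportional to $\theta^yG_0$, we have $r_{y+1}=r_y+\delta_y$. Suppose that $\delta_y=\delta$ for all $y$. Then the moments of $G_0$ are $\prod_{y<i}(r_0+y\delta)$, so $G_0$ is a Gamma distribution. As $G$ is proportional to $e^{\lambda_1\theta}G_0$ and has finite mass, it would be a Gamma distribution too. Hence $\delta_{y'}\neq\delta_{y''}$ for some $y',y''$. We choose $\kappa>0$ with $\kappa\neq\lambda_1^2(\delta_{y'}+\delta_{y''})$ and
\begin{align}
\max\{J(2\lambda_1),2\kappa\mu\}<J(\lambda_1)+\kappa\mu.\label{Kappa}
\end{align}

Suppose that after $Y_1=y$ the second count $Y_2$ is taken under another treatment with intensity $t$. Let $\hat\theta=E(\Theta\mid Y_1,Y_2)$ and $v_y(t)=\Var(\hat\theta\mid Y_1=y)$. The conditional scores for $\ln\lambda_1$ and $\ln t$ are $-\lambda_1(\hat\theta-r_y)$ and $Y_2-t\hat\theta$. Their conditional variances are $\lambda_1^2v_y(t)$ and, by \eqref{InfoGeneral} applied to $G_y$, $tr_y-t^2(r_y\delta_y-v_y(t))$. We combine them with weights $1$ and $\kappa/t$ to obtain
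\[
H_y(t,\kappa)=\lambda_1^2v_y(t)+\kappa\bigl(r_y-t(r_y\delta_y-v_y(t))\bigr).
\]
Let $t\to0$. On $\{Y_2=0\}$ we have $\hat\theta-r_y=O(t)$. The event $\{Y_2=1\}$ has conditional probability $tr_y+o(t)$, and on it $\hat\theta\to r_{y+1}$. By Jensen's inequality the event $\{Y_2\geq2\}$ contributes at most $\int(\theta-r_y)^2t^2\theta^2\,G_y(\mathrm{d}\theta)$ to $v_y(t)$. Thus $v_y(t)=tr_y\delta_y^2+o(t)$ and
\begin{align}
H_y(t,\kappa)/r_y=\kappa+t(\lambda_1^2\delta_y^2-\kappa\delta_y)+o(t).\label{Expansion}
\end{align}
By the choice of $\kappa$ the coefficients of $t$ for $y'$ and $y''$ differ. The two summands of $H_y$ are non-negative and bounded by $\lambda_1^2r_y\delta_y$ and $\kappa r_y$. These bounds have expectations $\mu\lambda_1-J(\lambda_1)$ and $\kappa\mu$. So by dominated convergence the expectations of the summands tend to $0$ and $\kappa\mu$.

Now we fix $\lambda_2$ so small that $H_y(\lambda_2,\kappa)/r_y$ takes different values at $y'$ and $y''$, and that $\kappa_0=EH_{Y_1}(\lambda_2,\kappa)/\mu>0$ satisfies
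\[
\max\{J(2\lambda_1),2\kappa\mu,2\kappa_0\mu\}<J(\lambda_1)+\kappa_0\mu=:v^\ast.
\]
This is possible by \eqref{Kappa} and \eqref{Expansion}. For small $\lambda_3$ let $\kappa'$ solve the linear equation $EH_{Y_1}(\lambda_3,\kappa')=\kappa_0\mu$. For $\lambda_3\to0$ we have $\kappa'\to\kappa_0$ and $H_y(\lambda_3,\kappa')/r_y\to\kappa_0$ for each $y$. So we can fix $\lambda_3$ such that $0<2\kappa'\mu<v^\ast$ and such that $H_{Y_1}(\lambda_2,\kappa)$ and $H_{Y_1}(\lambda_3,\kappa')$, which have the same mean, differ with positive probability.

Let $\B{A}=\Diag(1,\kappa/\lambda_2,\kappa'/\lambda_3)$. The value of $\tr(\B{A}\B{I})$ is $v^\ast$ for the blocks with treatments $\{1,2\}$ and $\{1,3\}$, and $J(2\lambda_1)$ for $\{1,1\}$. For all other blocks it is at most $2\mu\max(\kappa,\kappa')$ by \eqref{InfoGeneral}. Hence it is at most $v^\ast$ for every non-adaptive design. On the other hand, start with treatment 1 and continue with the treatment for which $H_{Y_1}$ is larger. This gives the value
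\[
J(\lambda_1)+E\max\{H_{Y_1}(\lambda_2,\kappa),H_{Y_1}(\lambda_3,\kappa')\}>v^\ast.
\]
By using each of the blocks $\{i,i\}$ with a small probability we obtain a design $\rho$ for which $\B{I}_1=\B{I}(\rho)$ is regular and still $\tr(\B{A}\B{I}_1)>v^\ast$. Put $\B{B}=\B{I}_1\B{A}\B{I}_1$. Every positive definite $\B{I}_0$ satisfies $\B{I}_0^{-1}\geq2\B{I}_1^{-1}-\B{I}_1^{-1}\B{I}_0\B{I}_1^{-1}$. For the information matrix $\B{I}_0$ of a non-adaptive design it follows that
\[
\tr(\B{B}\B{I}_0^{-1})\geq2\tr(\B{A}\B{I}_1)-v^\ast>\tr(\B{A}\B{I}_1)=\tr(\B{B}\B{I}_1^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThStrict}]
Let $|\nu|$ denote the size of a block. The matrices $\B{M}$ of the non-adaptive designs form the convex hull of the compact set of all $\mu\B{K}(\nu)/(c+|\nu|)$. So a best non-adaptive design exists. Suppose that it is optimal in $\Rm$. Then \eqref{Condition} holds, with equality for this design. Hence there is a block $\nu$ with $\mu\psi(\nu)=c+|\nu|$. We modify it so that \eqref{Condition} is violated.

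If $|\nu|<m$, choose $\B{x}$ with $\psi(\nu,\B{x})>\psi(\nu)$ according to \eqref{Positive}. Add an observation at $\B{x}$ whenever $\hat\theta_{|\nu|}(\psi(\nu,\B{x})-\psi(\nu))>1$. This event has positive probability, so $E[\Theta\psi-\tau]$ increases strictly.

If $|\nu|=m$, then $\psi(\nu)\leq\sum_j\lambda_j\B{f}_j^T\B{A}\B{f}_j$ shows that the block can be ordered such that $\mu\lambda_1\B{f}_1^T\B{A}\B{f}_1\geq(c+m)/m$. With $q=b/(b+\lambda_1)\in(0,1)$ we have $\psi(\nu_1)=q\lambda_1\B{f}_1^T\B{A}\B{f}_1$, and the assumption on $c$ gives $q(c+m)\leq m-2+2q$. We stop after the first observation if $Y_1=0$. In this case $\hat\theta_1=q\mu$. We save $m-1$ observations, and the conditional mean of $\Theta\psi$ decreases by
\begin{align*}
q\mu\bigl(\psi(\nu)-\psi(\nu_1)\bigr)&\leq q(c+m)\Bigl(1-\frac qm\Bigr)\leq(m-2+2q)\Bigl(1-\frac qm\Bigr)\\
&=m-1-(1-q)\Bigl(1-\frac{2q}{m}\Bigr)<m-1.
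\end{align*}
Again $E[\Theta\psi-\tau]$ increases strictly.
\end{proof}

In the next lemma all observations are taken at $\B{d}$. Since $0<k_j<b$ for $j\geq1$, we have $0<\omega\leq a$.

\begin{Lemma}\label{LemStopping}
Let $N=\min\{j\geq1:\hat\theta_j(b-k_j)\leq\omega/2\}$. Then the following statements hold:
\begin{enumerate}
\item[(i)] $N$ has moments of all orders, and every stopping time $\sigma$ satisfies
\[
E[\Theta k_\sigma]\leq E[\Theta k_{\sigma\wedge N}]+\tfrac{\omega}{2}\Pr(\sigma>N).
\]
\item[(ii)] The supremum in \eqref{Omega} is attained, and there is a maximizer $\sigma^\ast$ with minimal mean.
\item[(iii)] For $\varepsilon\downarrow0$ we have
\[
\sup_{\sigma\leq N}\bigl\{(1-\varepsilon)E[\Theta k_\sigma]/\omega-c-E\sigma\bigr\}\leq-\varepsilon\ell+o(\varepsilon).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) We have $b-k_j=b^2/(b+j\lambda_d)$ and $E\hat\theta_j^r\leq E\Theta^r$ for $r\geq1$. Markov's inequality gives $\Pr(N>j)=O(j^{-r})$ for all $r$. Furthermore,
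\[
E[\Theta(k_\sigma-k_{\sigma\wedge N})]\leq E[\Theta(b-k_N);\sigma>N]=E[\hat\theta_N(b-k_N);\sigma>N]\leq\tfrac{\omega}{2}\Pr(\sigma>N).
\]

(ii) Put $X(\sigma)=E[\Theta k_\sigma]/\omega$ and $R(\sigma)=X(\sigma)-c-E\sigma\leq0$. The ratio in \eqref{Omega} is at most $a/E\sigma$, so a maximizing sequence has bounded means. This shows $\sup R=0$, and the maximizers of \eqref{Omega} are the zeros of $R$. By (i) we have $R(\sigma)\leq R(\sigma\wedge N)-\frac12\Pr(\sigma>N)$. Hence it suffices to consider $\sigma\leq N$.

Such a stopping time is described by the conditional probabilities $\pi_j(y_1,\ldots,y_j)$ of $\{\sigma>j\}$ given the counts. They are subject only to $1=\pi_0\geq\pi_1\geq\ldots\geq0$ and $\pi_j\leq\ind\{N>j\}$. These countably many numbers range over a compact set in the product topology. By dominated convergence
\[
E\sigma=\sum_{j\geq0}E\pi_j\qquad\text{and}\qquad E[\Theta k_\sigma]=\sum_{j\geq0}(k_{j+1}-k_j)E[\Theta\pi_j]
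\]
are continuous on this set. So the zeros of $R$ form a non-empty compact set, on which $E\sigma$ attains its minimum.

(iii) Let $\sigma_\varepsilon\leq N$ maximize $R-\varepsilon X$. Comparison with $\sigma^\ast$ gives $R(\sigma_\varepsilon)\geq-\varepsilon\ell$. So every limit point $\sigma$ for $\varepsilon\downarrow0$ satisfies $R(\sigma)=0$ and hence $X(\sigma)=c+E\sigma\geq\ell$. It follows that $R(\sigma_\varepsilon)-\varepsilon X(\sigma_\varepsilon)\leq-\varepsilon X(\sigma_\varepsilon)\leq-\varepsilon\ell+o(\varepsilon)$.
\end{proof}

We write $\bar G(t)=\Pr(\Theta>t)$ and use the following properties of the Gamma distribution for $t\to\infty$:
\begin{align}
\bar G(t)\sim\frac{(bt)^{a-1}e^{-bt}}{\Gamma(a)},\quad E(\Theta-t)^+\sim\frac{\bar G(t)}{b},\quad\Pr\bigl(|\Theta-t|\leq\tfrac1t\bigr)=O\Bigl(\frac{\bar G(t)}{t}\Bigr).\label{Tails}
\end{align}

\begin{Lemma}\label{LemScreening}
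Let $\sigma$ and $\xi$ be fixed, and let $t\to\infty$ with $t=O(\ln m)$. Let $\pi$ be the probability that $\rho=\rho(\sigma,t,\xi)$ retains a unit. Then $\pi=\bar G(t)(1+O(1/t))$ and
\begin{gather*}
E\tau\leq E\sigma+m\pi+o(1/t),\qquad I_{11}(\rho)\geq E[\Theta k_\sigma]-o(1/t),\\
\B{C}(\B{I}(\rho))\geq m\pi\bigl(t+1/b-o(1)\bigr)\,\B{C}(\MPo(\xi)).
\end{gather*}
\end{Lemma}

\begin{proof}
Let $D=\{Y_1\geq\lambda_dt/2,\ S_n\geq n\lambda_dt\}$ be the event of retention. Its conditional probability given $\Theta=\theta$ is non-decreasing in $\theta$. A Poisson variable $Y$ with mean $v$ satisfies $\Pr(Y\geq v+x)\leq e^{-x^2/(2(v+x))}$ and $\Pr(Y\leq v-x)\leq e^{-x^2/(2v)}$. With $n\geq t^5$ we obtain for large $t$
\begin{align*}
\Pr(D\mid\Theta=\theta)&\leq e^{-\lambda_dt^2/2}&&\text{for }\theta\leq t-1/t,\\
1-\Pr(D\mid\Theta=\theta)&\leq e^{-\lambda_dt/8}+e^{-\lambda_dt^2/4}&&\text{for }\theta\geq t+1/t.
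\end{align*}
Let $D'$ be the symmetric difference of $D$ and $\{\Theta>t\}$. These bounds and \eqref{Tails} give $\Pr(D')=O(\bar G(t)/t)$ and $E[|\Theta-t|;D']=o(\bar G(t))$. This proves the statement on $\pi$, and it shows
\[
E[\Theta;D]=t\pi+E(\Theta-t)^+-E[|\Theta-t|;D']=\pi\bigl(t+1/b+o(1)\bigr).
\]

We have $E\tau\leq E\sigma+n\Pr(Y_1\geq\lambda_dt/2)+m\pi$. The middle term is $o(1/t)$, because $Y_1$ has moments of all orders. Every unit is observed at least $\sigma\wedge n$ times at $\B{d}$. Therefore $I_{11}(\rho)\geq E[\Theta k_\sigma]-\mu(b-k_n)$, where $b-k_n=O(t^{-5})$.

All retained units have the same block $\nu'$, and $\B{P}(\nu')\geq(m-n-1/\min_iw_i)\MPo(\xi)$. The last statement now follows from $\B{I}(\rho)\geq E[\Theta;D]\B{K}(\nu')$, equation \eqref{Schur} and $nt/m\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThSlopes}]
(i) We have $\B{I}(\rho)\leq E[\Theta\B{P}(\nu)]=E[\Theta\tau]\,\MPo(\xi)$ for some $\xi$. For a non-adaptive design $E[\Theta\tau]=\mu E\tau\leq(c+E\tau)\mu m/(c+m)$ holds. In general we use
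\[
\Theta\tau\leq\Theta+(\tau-1)g_m+(m-1)(\Theta-g_m)^+.
\]
By \eqref{Reservation} the right-hand side has expectation $g_m(c+E\tau)$.

(ii) Clearly $g_m\to\infty$. From \eqref{Reservation} and \eqref{Tails} we obtain $m\bar G(g_m)\sim(1+c)bg_m$. Taking logarithms shows first $bg_m\sim\ln m$ and then
\begin{align}
bg_m=\ln m+(a-2)\ln\ln m-\ln\bigl((1+c)\Gamma(a)\bigr)+o(1).\label{gExpansion}
\end{align}
Lemma \ref{LemScreening} with $\sigma=1$ and $t=g_m$ gives $m\pi\sim(1+c)bg_m$. It also shows that $\B{C}(\B{M}(\rho))$ is at least $\B{C}(\MPo(\xi))$ multiplied by
\[
\frac{m\pi\,(g_m+1/b-o(1))}{m\pi+1+c+o(1)}=\Bigl(g_m+\frac1b-o(1)\Bigr)\Bigl(1-\frac{1+o(1)}{bg_m}\Bigr)=g_m-o(1).
\]

(iii) This follows from (i), (ii) and \eqref{gExpansion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThD}]
Let $t=t_m$. By \eqref{Tails} we have
\[
bt=\ln m+(a-1)\ln\ln m-\ln\bigl(s\ell\,\Gamma(a)\bigr)+o(1).
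\]
So the right-hand side of \eqref{DValue} is
\begin{align}
\omega\,(\phi^\ast)^s\,\frac{s^s}{p^p}\,\bigl(t+1/b+o(1)\bigr)^s.\label{Target}
\end{align}
We show that the screening design attains \eqref{Target} and that no design exceeds it.

For $\rho=\rho(\sigma^\ast,t,\xi_s)$ Lemma \ref{LemScreening} gives $x:=m\pi=s\ell(1+O(1/t))$. With $E[\Theta k_{\sigma^\ast}]=\omega\ell$ it also gives
\[
\det\B{M}(\rho)\geq\omega\,(\phi^\ast)^s\,\frac{\ell x^s}{(\ell+x)^p}\,\bigl(t+1/b-o(1)\bigr)^s\bigl(1-o(1/t)\bigr).
\]
The function $\ell x^s/(\ell+x)^p$ is stationary at $x=s\ell$ with value $s^s/p^p$. So it may be replaced by this value with a relative error $O(t^{-2})$, and \eqref{Target} is attained.

For the upper bound let $\rho\in\Rm$ be arbitrary. All remainder terms below are uniform in $\rho$. Replacing $\tilde{\B{f}}$ by $\tilde{\B{f}}-\tilde{\B{f}}(\B{d})$ is a reparametrization which changes neither $M_{11}$ nor $\B{C}(\B{M})$. So we may assume $\tilde{\B{f}}(\B{d})=\B{0}$.

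\emph{Step 1: Reduction to a linear inequality.} Let $\B{C}_\ast=\B{C}(\MPo(\xi_s))$ and $|\B{z}|^2=\B{z}^T\B{C}_\ast^{-1}\B{z}/s$. We put
\[
\chi=\tr\bigl(\B{C}_\ast^{-1}\B{K}_{22}(\nu)\bigr)/s,\qquad X=E[\Theta k(T(\nu))]/\omega,\qquad Z=E[\Theta\chi].
\]
The inequality between the geometric and the arithmetic mean gives
\[
\det\B{I}(\rho)\leq I_{11}(\rho)\det\B{I}_{22}(\rho)\leq\omega X(\phi^\ast Z)^s.
\]
Let $\varepsilon=s/(bt)$. We will prove that
\begin{align}
(1-\varepsilon)X+Z/t\leq c+E\tau+o(1/t).\label{Linear}
\end{align}
Applying the same inequality between the means to $(1-\varepsilon)X$ and $s$ copies of $Z/(st)$, and using $c+E\tau\geq1$, we then obtain
\[
\frac{XZ^s}{(c+E\tau)^p}\leq\frac{s^st^s}{p^p}\cdot\frac{1+o(1/t)}{1-\varepsilon}=\frac{s^s}{p^p}\bigl(t+1/b+o(1)\bigr)^s,
\]
as required.

\emph{Step 2: Two bounds for $\chi$.} By \eqref{Variational} we have
\[
\chi\leq b|\B{z}|^2+\sum_{j=1}^{\tau}\lambda_j|\tilde{\B{f}}(\B{x}_j)-\B{z}|^2\quad\text{for all }\B{z}\in\mathbb{R}^s.
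\]
The matrix $\B{M}=\MPo(\xi_s)$ is regular. The equivalence theorem for $D_s$-optimality (Kiefer, 1961) states that $\lambda(\B{x})(\B{f}(\B{x})^T\B{M}^{-1}\B{f}(\B{x})-1/M_{11})\leq s$ on $\mathscr{X}$. With $\B{z}_\ast=\B{M}_{21}/M_{11}$ this reads $\lambda(\B{x})|\tilde{\B{f}}(\B{x})-\B{z}_\ast|^2\leq1$. Choosing $\B{z}=\B{z}_\ast$ and $c_0=b|\B{z}_\ast|^2$ we obtain
\begin{align}
\chi\leq\tau+c_0.\label{ChiLong}
\end{align}
Now fix $\delta>0$. On the compact set where $\lambda|\tilde{\B{f}}|^2\geq\delta$ the function $\lambda_d-\lambda$ is bounded away from zero, because $\B{d}$ is the only maximizer. So there is a constant $c_\delta$ with $\lambda|\tilde{\B{f}}|^2\leq\delta+c_\delta(\lambda_d-\lambda)$ on $\mathscr{X}$. Choosing $\B{z}=\B{0}$ we obtain
\begin{align}
\chi\leq\delta\tau+c_\delta\Delta,\qquad\text{where }\Delta=\tau\lambda_d-T(\nu)\geq0.\label{ChiShort}
\end{align}

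\emph{Step 3: Comparison with observations at $\B{d}$.} We generate $Y_j$ by binomial thinning of a count at $\B{d}$ with retention probability $\lambda_j/\lambda_d$. This does not change the distribution of $(\Theta,\nu)$, and it makes $\tau$ a randomized stopping time for the counts at $\B{d}$. Let $N$ be the stopping time of Lemma \ref{LemStopping} for these counts. We put $H=(\tau-N)^+\leq m$ and
\begin{align}
L=k_\tau-k(T(\nu))\geq\frac{b^2\Delta}{(b+\tau\lambda_d)^2}.\label{Loss}
\end{align}
By Lemma \ref{LemStopping} (i) we have
\[
\omega X\leq E[\Theta k_{\tau\wedge N}]+\tfrac{\omega}{2}\Pr(H\geq1)-E[\Theta L].
\]
Since $\tau=\tau\wedge N+H$, and $\varepsilon\leq1/2$ for large $m$, Lemma \ref{LemStopping} (iii) yields
\begin{align}
(1-\varepsilon)X+Z/t-c-E\tau\leq-\varepsilon\ell+o(1/t)+EF,\label{WithF}
\end{align}
where
\[
F=\frac{\Theta\chi}{t}+\frac12\ind\{H\geq1\}-H-\frac{\Theta L}{2\omega}.
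\]

\emph{Step 4: Bound for $F$.} Let $\mathscr{E}=\{\max(\Theta,N)>t^{1/3}\}$. By \eqref{ChiLong} we have $\chi\leq N+H+c_0$. We distinguish three cases.

On $\mathscr{E}$ we use
\[
F\leq\frac{\Theta(N+c_0)}{t}+\frac12+\frac{m(\Theta-t)^+}{t}.
\]
Since $\Theta$ and $N$ have moments of all orders, the integral of the first two terms over $\mathscr{E}$ is $o(1/t)$.

Outside $\mathscr{E}$, if $H\geq1$, then $F\leq t^{-2/3}(t^{1/3}+c_0+H)-H/2\leq0$ for large $t$.

Outside $\mathscr{E}$, if $H=0$, then $\tau\leq N\leq t^{1/3}$. Now \eqref{ChiShort} and \eqref{Loss} give, for large $t$,
\[
F\leq\frac{\delta\,\Theta N}{t}+\Theta\Delta\Bigl(\frac{c_\delta}{t}-\frac{b^2}{2\omega(b+\lambda_dt^{1/3})^2}\Bigr)\leq\frac{\delta\,\Theta N}{t}.
\]

By \eqref{Tails} and the definition of $t$ we have $mE(\Theta-t)^+/t=\varepsilon\ell+o(1/t)$. Altogether we obtain $EF\leq\varepsilon\ell+\delta E[\Theta N]/t+o(1/t)$. Since $\delta>0$ was arbitrary, \eqref{Linear} follows from \eqref{WithF}.
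\end{proof}

\end{document}
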